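# Sharp Thresholds for Cosparse Recovery via $\ell_q$-analysis Optimization with Random Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_q$-analysis minimization ($0<q\le1$) when the analysis operator is a random tight frame of $n$ vectors in $\mathbb R^d$. A nonzero signal of cosparsity $d-r$ then has only $r$ degrees of freedom, but more than $n-d$ nonzero analysis coefficients. For $2r\le m=o(\min\{d,n-d\})$ measurements, we prove that recovery of all such signals has a sharp threshold at
$$q=\frac{(m-r+1)(m-2r+1)}{(n-d)\log\binom nd}.$$
We also find the sharp threshold for a typical signal. At fixed redundancy, with $q$ and $r$ small, uniform recovery takes on the order of $\sqrt q\,d$ measurements, while a typical signal takes on the order of $q\log(1/q)\,d$. Both constants are explicit. Below the uniform threshold, recovery is stable under noise and model error, although the null space property fails.

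## 1. Introduction

Many problems in compressed sensing and statistics ask for a vector $\beta\in\mathbb R^d$ given
$$y=X\beta+\zeta,\qquad \|\zeta\|_2\le\epsilon, \tag{1}$$
where $X\in\mathbb R^{m\times d}$ and $m<d$. In the cosparse model, one knows an analysis operator $D\in\mathbb R^{n\times d}$ such that $D\beta$ has at least $l$ zeros. The $\ell_q$-analysis estimator solves
$$\min_{\beta}\ \|D\beta\|_q^q\quad\text{s.t.}\quad\|y-X\beta\|_2\le\epsilon. \tag{2}$$

Zhang, Qian, Gong and Zhou [16] associate two sample sizes with (2). One is $qk\log(n/k)$, where $k=n-l$ is the analysis sparsity. The other is the algebraic lower bound $2r$, where $r$ is the dimension of the cosparse subspaces. Their experiments use a random tight frame, for which
$$r=d-l,\qquad k=n-d+r.$$
For this operator $k$ is large even when $r=1$. If $n\ge2d$, a guarantee that requires $m\ge k$ asks for more measurements than there are unknowns.

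This raises a question. *For a random tight frame, how small must $q$ be for (2) to succeed with far fewer than $k$ measurements, and at what rate does the sample complexity descend to $2r$?* We answer it as follows.

- We determine the critical exponent for uniform recovery, including its leading constant, whenever $2r\le m=o(\min\{d,n-d\})$. At fixed redundancy, the resulting sample complexity has order $r+\sqrt q\,d$ as $q\to0$.
- We determine the critical exponent for a typical signal. For small $r$, its sample complexity has order $q\log(1/q)\,d$. Both rates exceed $qk\log(n/k)$ by unbounded factors, and their ratio is also unbounded.
- We prove an error bound below the uniform threshold. At fixed redundancy and $m\ge3r$, the noise is amplified by $e^{O(d/m)}$. Up to the constant in the exponent, no decoder does better.

All results concern global minimizers of (2).

### 1.1 Related Work

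Nam et al. [10] developed the cosparse model and showed that $2r$ measurements suffice for a combinatorial search. For $q=1$, Candès et al. [2] and Kabanava and Rauhut [8] obtained guarantees with order $k\log(en/k)$ Gaussian measurements. Genzel, Kutyniok and März [5] gave finer bounds for individual signals, using the Gram matrix of the frame. Their method relies on convexity.

For $q<1$ and $D=I$, Chartrand and Staneva [3] proved that $C_1(q)k+qC_2(q)k\log(n/k)$ measurements suffice. Sun [14] showed that identifiability implies recovery for some $q>0$, and Wang, Xu and Tang [15] studied strong and weak thresholds. Aldroubi, Chen and Powell [1] treated (2) through a null space property. Zhang et al. [16] and Lin and Li [9] extended the bound of [3] to frames. These sufficient sample sizes remain at least of order $k$ as $q\to0$, so they do not reach the regime studied here.

The closest work is by Giryes, Plan and Vershynin [6]. For a Gaussian analysis operator of fixed redundancy, they showed that every estimator amplifies noise by $e^{\Omega(d/m)}$. They also asked whether such instability makes relaxations fail on noiseless data. For random frames, our first theorem gives an asymptotically exact relation between conditioning and the exponents that fail.

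Rademacher and Shu [11] and Shmalo [13] studied the worst-conditioned square submatrix of a Gaussian matrix, and [13] found its exponential rate by a second moment argument. Our Lemma 4 is a counterpart in growing codimension. Its proof uses the description of two overlapping cosupports from [6, 13].

## 2. Notation and Preliminaries

Logarithms are natural, and $\log_+=\max\{\log,0\}$. We write $v_S$ for the restriction of a vector to $S$, and $|v|$ for its entrywise modulus. A subscript set on a matrix selects columns, except on an analysis operator, where it selects rows. The letter $C$ denotes constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

The operator $D$ is uniformly distributed on $\{D\in\mathbb R^{n\times d}:D^TD=I\}$. The matrix $X$ has rank $m$ and is independent of $D$. For instance, it may be Gaussian or deterministic. Put
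$$p=n-d,\qquad r=d-l,\qquad k=p+r,\qquad \Sigma_l=\{\beta:\|D\beta\|_0\le k\}.$$
We consider sequences of parameters with
$$1\le r<m,\qquad m=o(s),\qquad s:=\min\{d,p\}, \tag{3}$$
and abbreviate
$$c=m-r+1,\quad g=m-2r+1,\quad H=\log\binom nd,\quad T=\frac Hc,\quad L=\log\frac{en}m .$$

Since $s\log(n/s)\le H\le n$ and $s\le n/2$, we have $j\log(en/j)=o(H)$ whenever $j=o(s)$. Using also $\binom n{p+j}=\binom np\binom dj/\binom{p+j}j$, we obtain
$$L\to\infty,\qquad L=o(T),\qquad \log\binom n{p+j}=(1+o(1))H\quad\text{uniformly for }0\le j\le m. \tag{4}$$

We work in the analysis domain. Let
$$V=\operatorname{Range}(D),\qquad N=D\operatorname{Null}(X),\qquad V_S=\{u\in V:\operatorname{supp}u\subseteq S\}.$$
For $\epsilon=0$, problem (2) minimizes $\|v\|_q^q$ over $v\in D\beta+N$. If $XX^T=I$, then $\|X\beta\|_2=\operatorname{dist}(D\beta,N)$.

The pair $N\subset V$ is rotation invariant, hence uniform among nested subspaces of dimensions $d-m$ and $d$. We may therefore realize it as
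$$N=\operatorname{Null}(M),\qquad V=\operatorname{Null}(B), \tag{5}$$
where $M$ is a standard Gaussian $(p+m)\times n$ matrix and $B$ consists of its first $p$ rows. Almost surely, $\dim V_S=\max\{|S|-p,0\}$ for every $S$, and $M_S$ is injective whenever $|S|\le p+m$.

An *elementary vector* of a subspace is a nonzero vector whose support is minimal under inclusion. In a subspace of codimension $J-1$, it has at most $J$ nonzero entries. By Rockafellar's conformal decomposition [12], every vector $v$ of a subspace is a finite sum of elementary vectors $w^{(j)}$ of that subspace with
$$|v|=\sum_j|w^{(j)}|. \tag{6}$$

## 3. Main Results

**Definition 1.** A vector $\beta$ is *recovered* if it is the unique minimizer of (2) with $y=X\beta$ and $\epsilon=0$. A *typical signal* is obtained by fixing a set $\Lambda$ of $l$ rows and, given $D$ and $X$, drawing $\beta$ uniformly from the unit sphere of $\operatorname{Null}(D_\Lambda)$.

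**Theorem 1.** *Assume (3) and $m\ge2r$. Fix $\delta\in(0,1)$ and let*
$$q_{\rm u}=\frac{(m-r+1)(m-2r+1)}{(n-d)\log\binom nd}=\frac g{pT}.$$
*With high probability, both of the following hold.*

*(i) For every $0<q\le(1-\delta)q_{\rm u}$, every $\beta\in\Sigma_l$ is recovered.*

*(ii) For every $(1+\delta)q_{\rm u}\le q\le1$, some $\beta\in\Sigma_l$ is not a minimizer of (2) with $y=X\beta$ and $\epsilon=0$.*

The redundancy $n/d$ may tend to one, stay bounded, or diverge. The statement depends only on the law of $(N,V)$, so it also holds when $D$ has independent standard Gaussian entries.

The threshold comes from a balance of two effects. The worst unit cosparse vector lies at distance about $e^{-T}$ from $\operatorname{Null}(X)$. This produces a feasible competitor with at most $g$ additional nonzero coefficients, whose coefficients are smaller by a factor of about $e^{-T}$. The objective values $k$ and $(k+g)e^{-qT}$ cross at $q\approx g/(pT)$.

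A typical signal is much farther from $\operatorname{Null}(X)$, and it tolerates a larger exponent.

**Theorem 2.** *Assume $n/d\to\lambda\in(1,\infty)$, $m=o(d)$ and $\limsup r/m<1$. Fix $\delta\in(0,1)$ and let*
$$q_{\rm t}=\frac{2(m-r)}{(n-d)\log(d/m)}.$$
*With high probability, a typical signal is recovered for every $0<q\le(1-\delta)q_{\rm t}$, and is not a minimizer for any $(1+\delta)q_{\rm t}\le q\le1$.*

We next allow noise and approximately cosparse signals.

**Theorem 3.** *Under the assumptions of Theorem 1, let $XX^T=I$. With high probability, the following holds for all $0<q\le(1-\delta)q_{\rm u}$, all $\beta\in\mathbb R^d$ and all data (1). Every minimizer $\hat\beta$ of (2) satisfies*
$$\|\hat\beta-\beta\|_2\le\exp\Big(\frac{Cn}{\delta g}\Big)\left(\epsilon+\Big(\frac8\delta\Big)^{1/q}\,\frac{\min_{\beta_0\in\Sigma_l}\|D(\beta-\beta_0)\|_q}{g^{1/q-1/2}}\right),$$
*where $C$ is an absolute constant.*

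**Remark 1.** If $n/d\to\lambda\in(1,\infty)$ and $m\ge3r$, the prefactor is $e^{O(d/m)}$. This matches the form of the lower bound in [6]. For the bounded noise model (1), optimality follows from Lemma 4(b) below. That lemma supplies two opposite cosparse vectors of norm $\epsilon e^{(1-o(1))T}$ that are both consistent with $y=0$, and here $T\asymp d/m$.

**Remark 2.** The null space property of [1] requires $\|h_S\|_q^q<\|h_{S^c}\|_q^q$ for all nonzero $h\in N$ and $|S|\le k$. Since $N$ contains a nonzero vector with at most $p+m+1$ nonzero entries, this forces $m\ge p+2r$. The property therefore fails for every $q$ under (3). By Theorem 1(i), it is not necessary for uniform cosparse recovery, contrary to the "only if" part of [17, Corollary 1].

## 4. Benefits and Limits of Nonconvex $\ell_q$-analysis Minimization

In this section $n/d\to\lambda\in(1,\infty)$. Then $H/d\to H_\lambda:=\lambda\log\lambda-(\lambda-1)\log(\lambda-1)$.

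### 4.1 Sample Complexity

Let $X$ consist of the first $m$ rows of an invertible matrix independent of $D$, so that recovery persists as $m$ grows. Let $m_{\rm u}$ be the least $m$ for which all of $\Sigma_l$ is recovered. Let $m_{\rm t}$ be the least $m$ for which a given typical signal is recovered.

**Corollary 1.** *Suppose $q\to0$ and $r=o(d)$, and put $g_*=\frac12\big(\sqrt{r^2+4qpH}-r\big)$. For every fixed $\delta\in(0,1)$, w.h.p.*
$$|m_{\rm u}-2r-g_*|\le\delta g_*+1.$$
*If moreover $r=o(dq\log(1/q))$, then, in probability,*
$$\frac{m_{\rm u}}{d\sqrt q}\to\sqrt{(\lambda-1)H_\lambda},\qquad\qquad \frac{m_{\rm t}}{d\,q\log(1/q)}\to\frac{\lambda-1}2 .$$

*Proof.* Take sets $S,S'$ of size $k$ with $|S\cap S'|\le p$. Then $V_S+V_{S'}$ has dimension $2r$. If $m<2r$, this space meets $N$ nontrivially, so two distinct cosparse vectors have the same measurements. Hence $m_{\rm u}\ge2r$.

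For $m\ge2r$ we have
$$\frac{q_{\rm u}}q=\frac{g(g+r)}{g_*(g_*+r)},\qquad g_*=o(d).$$
Theorem 1 gives success at $g=\lceil(1+\delta)g_*\rceil$. It gives failure at $g=\lfloor(1-\delta)g_*\rfloor$ whenever this number is positive. This proves the first claim, and the limit for $m_{\rm u}$ follows.

Finally, if $m\sim(1\pm\delta)\frac p2q\log(1/q)$, then $\log(d/m)\sim\log(1/q)$ and $q_{\rm t}/q\to1\pm\delta$. Theorem 2 gives the limit for $m_{\rm t}$. ∎

The exponent may tend to zero arbitrarily slowly. For example, when $n=2d$ and $r$ is small,
$$m_{\rm u}\sim d\sqrt{2q\log2},\qquad m_{\rm t}\sim\tfrac12\,d\,q\log(1/q),$$
although every nonzero signal has more than $d$ nonzero analysis coefficients.

### 4.2 Range of Cosparsity

**Corollary 2.** *Suppose $m\to\infty$, $m=o(d)$, $qpH/m^2\to\theta\in[0,\infty)$ and $(d-l)/m\to\varrho\in[0,1/2)$. Uniform recovery holds w.h.p. if*
$$\varrho<\frac{3-\sqrt{1+8\theta}}4,$$
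*and fails w.h.p. under the reverse strict inequality.*

*Proof.* We have $q/q_{\rm u}\to\theta/((1-\varrho)(1-2\varrho))$. Apply Theorem 1. ∎

As $\theta\to0$, the admissible range approaches the algebraic limit $r=m/2$. For $\theta>1$ it is empty, and even the one-dimensional cosparse subspaces are not all recovered.

## 5. Proofs of the Main Results

Unless stated otherwise, we use the model (5). A standard Gaussian matrix with at most $n$ rows and columns has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. In particular, $\|M\|\le3\sqrt n$ w.h.p. All $o(\cdot)$ terms below are uniform in $q$.

### 5.1 Gaussian Estimates

For a nonzero $z\in\mathbb R^a$, let
$$F(z)=\sum_{i=1}^a\log_+\frac{\|z\|_2}{\sqrt a\,|z_i|}.$$

**Lemma 1.** *Let $x>0$.*

*(a) Let $G$ be a standard Gaussian matrix with at most $n$ rows, and with $j-1\ge0$ more rows than columns. With probability at least $1-e^{-x}$,*
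$$\sigma_{\min}(G)\ge\frac j{e\sqrt n}\,e^{-x/j}.$$
*On this event, every relation $Gz+G'z'=0$ with $\|G'\|\le3\sqrt n$ implies*
$$\|(z,z')\|_2\le\frac{4en}j\,e^{x/j}\,\|z'\|_2. \tag{7}$$

*(b) If $z\in\mathbb R^a$ has a uniformly distributed direction, then $F(z)\le2x+Ca$ with probability at least $1-e^{-x}$.*

*Proof.* (a) If $G$ has $b$ rows, the bound of Chen and Dongarra [4], in the form of [7, Proposition A.3], gives
$$\mathbb P\{\sigma_{\min}(G)\le t\}\le(e\sqrt b\,t/j)^j.$$
For a single column, this follows from the usual chi-square lower tail. The first claim follows, and (7) follows from $\|z\|_2\le\|G'\|\|z'\|_2/\sigma_{\min}(G)$.

(b) Take $z$ standard Gaussian. The event $\|z\|_2^2\le2a$ has probability at least $1/2$ and is independent of the direction. Therefore
$$\mathbb E e^{F(z)/2}\le2\Big(\mathbb E\max\{1,(\sqrt2/|z_1|)^{1/2}\}\Big)^a\le C^a.$$
Apply Markov's inequality. ∎

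### 5.2 Elementary Vectors

Every competitor of a signal in $V_S$ lies in $V_S+N$. We first show that the elementary vectors of this space have few very small nonzero entries. Put $E=C_0(H+p)$, where $C_0$ is a sufficiently large absolute constant. Since $c=o(p)$ and $T\to\infty$,
$$E=o(pT),\qquad E\le2C_0n. \tag{8}$$

**Lemma 2.** *Fix $S$ with $p<|S|\le p+m$. Let $U$ be either $V_S$ or a line drawn uniformly from $V_S$ given $M$. Put $J=p+m-\dim U+1$. For large $n$, outside an event of probability at most $e^{-2H}$, the following holds whenever $\|M\|\le3\sqrt n$. Every elementary vector $w$ of $U+N$ with support $R\not\subseteq S$ has $|R|=J$ and*
$$\sum_{i\in R\cap S}\log_+\frac{\|w\|_2}{\sqrt n\,|w_i|}+\sum_{i\in R\setminus S}\log_+\frac{\|w_{S^c}\|_2}{\sqrt n\,|w_i|}\le E. \tag{9}$$

*Proof.* Choose a matrix $Q$, as a function of $(M_S,U)$, whose $J-1$ rows form an orthonormal basis of $(MU)^\perp$. Then $K=QM$ has null space $U+N$, and $\|K\|\le\|M\|$. Given $(M_S,U)$, the columns of $K$ outside $S$ are independent standard Gaussian vectors in $\mathbb R^{J-1}$. Almost surely, none of them lies in the span of fewer than $J-1$ other columns. Hence $|R|=J$.

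Fix a set $R\not\subseteq S$ of size $J$, and write $I=R\cap S$, $I'=R\setminus S$ and $a=|I|$. The left side of (9) is at most
$$F(w_I)+F(w_{I'})+a\log\frac{\|w\|_2}{\|w_I\|_2}, \tag{10}$$
where the terms involving $I$ are omitted if $a=0$.

If $R$ is the support of an elementary vector $w$, then $(U+N)\cap\mathbb R^R$ is a line with a nonzero projection on each nonempty block $I,I'$. This last event and the law of $(U,N)$ are invariant under orthogonal maps acting separately on the two blocks. Conditionally on the event, the directions of $w_I$ and $w_{I'}$ are therefore uniform up to sign. By Lemma 1(b), the first two terms of (10) sum to at most $16H+CJ$, outside an event of probability $2e^{-4H}$.

For $a\ge1$, the matrix $K_{I'}$ is standard Gaussian of size $(J-1)\times(J-a)$, and $K_{I'}w_{I'}+K_Iw_I=0$. Apply (7) with $j=a$ and $x=4H$. Outside an event of probability $e^{-4H}$, the last term of (10) is at most $4H+a\log(4en/a)$. Since $a\le J\le2p$ and $H\ge p\log(n/p)$,
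$$a\log(n/a)=a\log(n/p)+a\log(p/a)\le2H+p.$$
Thus (10) is at most $E$. By (4), there are at most $e^{(1+o(1))H}$ sets $R$, and a union bound completes the proof. ∎

By (4) and another union bound, w.h.p. the conclusion of Lemma 2 holds for $U=V_S$ simultaneously for all $S$ of size $p+r$ or $p+c$. Concavity extends it to vectors that are not elementary.

**Lemma 3.** *Suppose the conclusion of Lemma 2 holds for $U=V_S$. Let $v\in V_S+N$ satisfy $\|v_{S^c}\|_2\ge\sqrt n$. Then, for all $0<q\le1$, $\Theta>0$ and $\xi\in\mathbb R^n$,*
$$\|v\|_q^q\ge Je^{-qE/J}, \tag{11}$$
$$\sum_i\min\{|v_i+\xi_i|^q,1\}\ge J-\Big(q+\frac1\Theta\Big)E-e^{\Theta}\|\xi\|_1. \tag{12}$$

*Proof.* Decompose $v$ as in (6) and put $\nu_j=\|w^{(j)}_{S^c}\|_2/\sqrt n$. The triangle inequality gives $\sum_j\nu_j\ge1$. Hence $|v|$ dominates, entrywise, a convex combination of the vectors $z=|w^{(j)}|/\nu_j$ with $\nu_j>0$.

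Each such $z$ has $\|z\|_2\ge\|z_{S^c}\|_2=\sqrt n$. By Lemma 2, it has exactly $J$ nonzero entries and
$$\sum_{z_i>0}\log_+(1/z_i)\le E.$$
For every concave nondecreasing $\phi$, the sum $\sum_i\phi(|v_i|)$ is at least the smallest of the sums $\sum_i\phi(z_i)$.

Taking $\phi(t)=t^q$ and using the arithmetic–geometric mean inequality gives (11).

For (12), take $\phi(t)=\min\{e^\Theta t,t^q,1\}$. By considering $t\ge e^{-\Theta}$ and $t<e^{-\Theta}$ separately, we get
$$1-\phi(t)\le(q+1/\Theta)\log_+(1/t)\qquad(t>0).$$
Thus $\sum_i\phi(|v_i|)\ge J-(q+1/\Theta)E$. Since $\phi$ is $e^\Theta$-Lipschitz and $\phi(t)\le\min\{t^q,1\}$, inequality (12) follows. ∎

### 5.3 The Worst Cosparse Direction

**Lemma 4.** *Assume $m\ge2r$ and fix $\eta\in(0,1)$. With high probability:*

*(a) $\|h\|_2\le e^{(1+\eta)T}\|h_{S^c}\|_2$ for all $h\in N$ and all $|S|=k$.*

*(b) For some $|S|=k$, there is a unit vector $u\in V_S$ with $\operatorname{dist}(u,N)\le e^{-(1-\eta)T}$.*

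*Proof.* (a) Apply (7) to $M_Sh_S+M_{S^c}h_{S^c}=0$, with $j=c$ and $x=(1+\eta/2)H$. By (4), we can take a union bound over $S$. Since $c>m/2$, the factor $4en/c$ is $e^{o(T)}$.

(b) Here we realize $(N,V)$ as $(\tilde D\operatorname{Null}(\tilde X),\operatorname{Range}(\tilde D))$, where $\tilde D$ and $\tilde X$ are independent standard Gaussian matrices of sizes $n\times d$ and $m\times d$. Given $\tilde D$, draw a uniform set $\Lambda$ of size $l$, and then a uniform unit vector $\beta\in\operatorname{Null}(\tilde D_\Lambda)$. Put $\gamma=\eta/2$ and
$$\tau=\sqrt2\,e^{-(1-\gamma)T},\qquad Z=\mathbb E\Big[e^{-\|\tilde X\beta\|_2^2/(2\tau^2)}\,\Big|\,\tilde D,\tilde X\Big].$$
For large $n$ we have $\tau\le1$. Let $(\Lambda',\beta')$ be a conditionally independent copy of $(\Lambda,\beta)$, and let $\omega=\langle\beta,\beta'\rangle$. Gaussian integration over $\tilde X$ gives
$$\mathbb EZ=(1+\tau^{-2})^{-m/2},\qquad \frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,W^{-m/2},$$
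where
$$W=1-\frac{\omega^2}{(1+\tau^2)^2}\ \ge\ \max\Big\{1-\omega^2,\frac{\tau^2}2\Big\}.$$

Let $i=|\Lambda\setminus\Lambda'|$. Given the two sets and their common rows, $\beta$ and $\beta'$ are independent uniform unit vectors in a space of dimension $r+i$. If $b=r+i-1\ge1$, then $1-\omega^2$ has the $\operatorname{Beta}(b/2,1/2)$ law. The function $f(t)=\Gamma(t+1)/\Gamma(t+1/2)$ is increasing, so for $0\le\alpha<b$,
$$\mathbb E\big[(1-\omega^2)^{-\alpha/2}\mid i\big]=\frac b{b-\alpha}\cdot\frac{f((b-\alpha)/2)}{f(b/2)}\le\frac b{b-\alpha}. \tag{13}$$

Set $i_0=\lceil\sqrt{ms}\,\rceil$, so that $m=o(i_0)$ and $i_0=o(s)$. For $i\ge i_0$, inequality (13) with $\alpha=m$ gives
$$\mathbb E[W^{-m/2}\mid i]\le\frac{i_0}{i_0-m}=1+o(1).$$
For $i<i_0$, take $\alpha=(1-\gamma)(r-1)$. Then $m-\alpha\le(1+\gamma)c$, and
$$\mathbb E[W^{-m/2}\mid i]\le\Big(\frac{\sqrt2}\tau\Big)^{m-\alpha}\mathbb E\big[(1-\omega^2)^{-\alpha/2}\mid i\big]\le\gamma^{-1}e^{(1-\gamma^2)H}.$$
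When $r=1$, we have $\alpha=0$ and only the bound $W\ge\tau^2/2$ is needed. Moreover,
$$\mathbb P\{i<i_0\}\le(en/i_0)^{2i_0}\Big/\binom nl=e^{-(1+o(1))H}.$$
Combining these estimates gives $\mathbb EZ^2/(\mathbb EZ)^2\to1$.

By Chebyshev's inequality, w.h.p. $Z\ge\frac12\mathbb EZ\ge\frac12e^{-mT}$. Some unit cosparse $\beta$ then satisfies $\|\tilde X\beta\|_2\le2\tau\sqrt{mT}$. Lemma 1(a) with $x=j$ gives, w.h.p.,
$$\sigma_{\min}(\tilde D)\ge\frac p{e^2\sqrt n},\qquad\sigma_{\min}(\tilde X^T)\ge\frac m{e^2\sqrt n}.$$
Consequently,
$$\frac{\operatorname{dist}(\tilde D\beta,N)}{\|\tilde D\beta\|_2}\le\frac{\|\tilde D\|}{\sigma_{\min}(\tilde D)}\cdot\frac{\|\tilde X\beta\|_2}{\sigma_{\min}(\tilde X^T)}\le C\tau\,\frac np\sqrt{\frac{nT}m}=e^{-(1-\gamma-o(1))T}.$$
Since $\gamma<\eta$, this proves (b). ∎

### 5.4 Exact and Stable Recovery

We use one deterministic inequality. If $\operatorname{supp}u\subseteq S$, $|S|=k$, $z\in\mathbb R^n$ and $A\ge1$, then
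$$\|z\|_q^q-\|u\|_q^q\ \ge\ \sum_i\min\{|z_i|^q,1\}-kA^q-qA^{q-1}\|(z-u)_S\|_1. \tag{14}$$
To see this, write $|t|^q=\min\{|t|,A\}^q+\psi(t)$. The first summand lies between $\min\{|t|^q,1\}$ and $A^q$. The function $\psi$ is nonnegative and $qA^{q-1}$-Lipschitz.

**Lemma 5.** *Assume $m\ge2r$ and put $\Theta=4E/(\delta g)$. With high probability, the following holds for all $0<q\le(1-\delta)q_{\rm u}$, $|S|=k$, $u\in V_S$ and $h\in N$. If $\nu=\|h_{S^c}\|_2/\sqrt n$ and $\|\xi\|_1\le\frac14\delta g\,e^{-\Theta}\nu$, then*
$$\|u+h+\xi\|_q^q\ge\|u\|_q^q+\tfrac14\delta g\,\nu^q.$$

*Proof.* Use Lemma 4(a) with $\eta=\delta/5$. If $\nu=0$, then $h=\xi=0$ and there is nothing to prove. By homogeneity, we may assume $\nu=1$.

Apply (12) to $v=u+h$. Here $J=k+g$, and $qE=o(g)$ by (8). For $z=u+h+\xi$ we obtain
$$\sum_i\min\{|z_i|^q,1\}\ge k+\big(1-\tfrac\delta2-o(1)\big)g.$$

Put $A=2(n/k)e^{(1+\eta)T}$. Then $\|h+\xi\|_1\le kA$ and $\log A=(1+\eta+o(1))T$. Also $qT\le(1-\delta)g/p\to0$ and $k/p\to1$. The two subtracted terms in (14) therefore sum to at most
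$$kA^q(1+q)\le ke^{q(1+\eta+o(1))T}\le k+(1-\delta)(1+\eta+o(1))g.$$
Since $(1-\delta)(1+\eta)\le1-4\delta/5$, the right side of (14) is at least $(3\delta/10-o(1))g$. This exceeds $\delta g/4$ for large $n$. ∎

*Proof of Theorem 1(i).* Take $\xi=0$ in Lemma 5. By Lemma 4(a), $\nu>0$ whenever $h\ne0$. ∎

*Proof of Theorem 3.* Let $\beta_0\in\Sigma_l$, and choose $|S|=k$ with $u=D\beta_0\in V_S$. Put $\Delta=\|D(\beta-\beta_0)\|_q$. Write $D(\hat\beta-\beta)=h+\xi$ with $h\in N$ and $\xi\perp N$. Then $\|\xi\|_2=\|X(\hat\beta-\beta)\|_2\le2\epsilon$.

We have $u+h+\xi=D\hat\beta-D(\beta-\beta_0)$ and $\|D\hat\beta\|_q\le\|D\beta\|_q$. The triangle inequality for $\|\cdot\|_q^q$ thus gives
$$\|u+h+\xi\|_q^q\le\|u\|_q^q+2\Delta^q.$$
Either the hypothesis on $\xi$ in Lemma 5 fails, or $\frac14\delta g\nu^q\le2\Delta^q$. Since $\|\xi\|_1\le2\sqrt n\,\epsilon$, in both cases
$$\nu\le\frac{8\sqrt n\,e^\Theta}{\delta g}\,\epsilon+\Big(\frac8{\delta g}\Big)^{1/q}\Delta.$$
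Lemma 4(a) gives $\|\hat\beta-\beta\|_2\le2\epsilon+e^{2T}\sqrt n\,\nu$. The theorem follows from $T\le n/g$, $\Theta\le8C_0n/(\delta g)$ and $n/(\delta g)\le e^{n/(\delta g)}$. ∎

### 5.5 Failure Above the Uniform Threshold

*Proof of Theorem 1(ii).* Fix $\eta>0$ with $(1+\delta)(1-\eta)>1$. Lemma 4(b) supplies a set $S$ of size $k$, a unit vector $u\in V_S$, and $v_0\in u+N$ with $\|v_0\|_2\le e^{-(1-\eta)T}$. Let $Y$ index the $m$ largest entries of $|u|$, so that $\|u_Y\|_2\ge\sqrt{m/n}\ge e^{-L}$.

We first make the competitor vanish on $Y$. Apply Lemma 1(a) to $M_{Y^c}^T$, with $j=d-2m+1\ge m$ and $x=2mL$. There are at most $e^{mL}$ sets of size $m$, so w.h.p. all of them satisfy $\sigma_{\min}(M_{Y^c}^T)\ge\sqrt n\,e^{-3L}$. Solving $Mv=Mv_0$ on $Y^c$ by the pseudoinverse gives
$$v\in u+N,\qquad v_Y=0,\qquad\|v\|_1\le3\sqrt n\,e^{3L-(1-\eta)T}.$$

Next we reduce its support. Let $\pi:V_S\oplus N\to V_S$ be the projection along $N$, and decompose $v$ in $V_S+N$ as in (6). Then
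$$\sum_j\|w^{(j)}\|_1=\|v\|_1,\qquad\sum_j\|(\pi w^{(j)})_Y\|_2\ge\|u_Y\|_2 .$$
Put $J=p+c=k+g$. Choosing the summand with the best ratio and rescaling it, we obtain an elementary vector $w$ and a vector $u'=\pi w\in V_S$ with
$$w_Y=0,\qquad\|w\|_0\le J,\qquad\|u'_Y\|_2=\sqrt n,$$
$$\|w\|_1\le3n\,e^{4L-(1-\eta)T}\le Je^{-(1-\eta-o(1))T}.$$
By Hölder's inequality,
$$\|w\|_q^q\le Je^{-q(1-\eta-o(1))T}. \tag{15}$$

To bound $\|u'\|_q^q$ from below, we exchange the roles of signal and competitor. Choose a set $R\supseteq\operatorname{supp}w$ of size $p+c$ that is disjoint from $Y$. Then $u'\in V_R+N$ and $\|u'_{R^c}\|_2\ge\sqrt n$. For the set $R$, the support size in Lemma 2 is $p+m-c+1=k$. Hence (11) and (8) give
$$\|u'\|_q^q\ge ke^{-qE/k}=ke^{-q\,o(T)}. \tag{16}$$

Since $\log(J/k)\le g/p=q_{\rm u}T$, inequalities (15) and (16) yield
$$\log\frac{\|w\|_q^q}{\|u'\|_q^q}\le T\big(q_{\rm u}-(1-\eta-o(1))q\big)<0$$
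for all $q\in[(1+\delta)q_{\rm u},1]$. As $w\in u'+N$, the cosparse signal with analysis vector $u'$ is not a minimizer. ∎

### 5.6 Typical Signals

*Proof of Theorem 2.* Constants in this proof may depend on $\lambda$ and on $\limsup r/m$. Let $S=\Lambda^c$, $u=D\beta$ and $\rho=\operatorname{dist}(u,N)$. Given $V$ and $u$, the subspace $N$ is uniform in $V$. Thus $\rho^2$ has the $\operatorname{Beta}(m/2,(d-m)/2)$ law. With $T'=\frac12\log(d/m)\to\infty$, we have w.h.p.
$$\log(1/\rho)=(1+o(1))T',\qquad\text{and}\qquad q_{\rm t}=\frac{m-r}{pT'}.$$

*Failure.* A basic solution of the linear program $\min\{\|w\|_1:Mw=Mu\}$ has at most $p+m$ nonzero entries and satisfies $\|w\|_1\le\sqrt n\,\rho$. Hence
$$\|w\|_q^q\le(p+m)(C\rho/\sqrt n)^q.$$
By rotation invariance, $u_S$ is uniform on the unit sphere of $\mathbb R^S$. Lemma 1(b) gives $F(u_S)\le Cn$ w.h.p., and therefore $\|u\|_q^q\ge k(C\sqrt n)^{-q}$. For $q\ge(1+\delta)q_{\rm t}$, it follows that
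$$\log\frac{\|w\|_q^q}{\|u\|_q^q}\le\frac{m-r}p-(1-o(1))qT'<0 .$$

*Success.* We work on the following events, all of which hold w.h.p.:

- the conclusion of Lemma 2 for $U=\operatorname{span}(u)$, together with $\|M\|\le3\sqrt n$;
- the event of Lemma 1(a), with $x=n$, for $M_S$ and for every $B_I$ with $1\le|I|\le p$. There are at most $2^n$ such sets $I$.

Let $q\le(1-\delta)q_{\rm t}$, so that $q<1$ for large $n$. Suppose that some $v\ne u$ minimizes $\|\cdot\|_q^q$ on $u+N$, and let $R$ be its support.

No nonzero vector of $N$ is supported in $R$, since the objective would be strictly concave near $v$ in that direction. Hence $v$ is elementary in $U+N$. Also $R\not\subseteq S$, because $M_S$ is injective. By Lemma 2, $|R|=p+m$ and $v$ satisfies (9).

Rescale $u$ and $v$ together so that $h=v-u$ has $\|h\|_2=\sqrt n$. Since $\|v\|_2\ge\rho\|u\|_2$, we have $\sqrt n\le2\|v\|_2/\rho$. Note also that $v_{S^c}=h_{S^c}$ has norm at most $\sqrt n$. With $b=|R\setminus S|$, we claim that
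$$b\log\frac{\sqrt n}{\|v_{S^c}\|_2}\le b\log\frac2\rho+Cn. \tag{17}$$
There are two cases.

- If $b<2m$, apply (7) to $Mh=0$, with $G=M_S$ and $j=c\ge b/C$. This bounds $\sqrt n/\|v_{S^c}\|_2$ by $(4en/j)e^{n/j}$.
- If $b\ge2m$, apply (7) to $Bv=0$, with $G=B_{R\cap S}$ and $j=b-m+1\ge b/2$. This bounds $\|v\|_2/\|v_{S^c}\|_2$ by $(4en/j)e^{n/j}$. The bound is trivial if $R\cap S$ is empty.

In either case, (17) follows from $j\log(4en/j)\le Cn$.

Combining (9), (17) and $\sqrt n\le2\|v\|_2/\rho$, we get
$$\sum_{i\in R}\log_+\frac1{|v_i|}\le(p+m)\log\frac2\rho+Cn=(1+o(1))pT'.$$
Now use (14) with $A=1$, together with $\min\{t^q,1\}\ge1-q\log_+(1/t)$ and $\|h\|_1\le n$. This gives
$$\|v\|_q^q-\|u\|_q^q\ge(m-r)-(1+o(1))qpT'-qn\ge(\delta-o(1))(m-r)>0,$$
a contradiction. A minimizer exists by coercivity, so $u$ is the unique minimizer. ∎

## 6. Conclusion

For a random tight frame, $\ell_q$-analysis minimization recovers cosparse signals from far fewer measurements than their analysis sparsity, provided $q$ is small enough. We have located the critical exponent for uniform recovery and for a typical signal, and proved stability below the uniform threshold. The two thresholds differ because the worst cosparse direction is exponentially close to the null space of the measurements, while a typical direction lies at distance about $\sqrt{m/d}$.

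Three questions remain outside these results: the exact thresholds when $m/d$ stays bounded away from zero, the effect of designing $X$ with knowledge of $D$, and whether an efficient algorithm can find the minimizer in this regime.
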